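# The size exponent of semidefinite relaxations of the matching polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a semidefinite program must be to approximate the matching polytope of $K_n$ within a factor $1+\varepsilon$, where size is the order of the matrix variable. For every fixed $0<\varepsilon<1/4$, we show that the answer is $n^{\lceil 1/(4\varepsilon)\rceil}$ up to logarithmic factors. The lower bound holds for all semidefinite extended formulations, with no symmetry assumption. Thus, for every non-integer $\kappa>2$, the best integrality gap attainable in size $n^\kappa$ tends to $1+1/(4\lfloor\kappa\rfloor)$. The optimal exponent is half that of the sum-of-squares hierarchy and, as $\varepsilon\to0$, one eighth that of the Sherali-Adams hierarchy. We also show that the minimum size is $(\varepsilon n)^{\Theta(1/\varepsilon)}$ throughout the range $C/n\le\varepsilon\le 1/C$, for an absolute constant $C$.

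## 1 Introduction

**Background.** Matching is a basic test case for convex relaxations: it can be solved in polynomial time, yet the general-purpose hierarchies approach its polytope slowly. Mathieu and Sinclair [16] proved that $k$ Sherali-Adams rounds leave an integrality gap of $1+1/k+o(1/k)$. They traced this to a threshold in the behavior of the hierarchy on the odd clique $K_{2d+1}$. On $n$ vertices, the hierarchy therefore uses about $n^{2/\varepsilon}$ constraints to reach gap $1+\varepsilon$.

One studies a hierarchy largely as a proxy for all relaxations of comparable size, so it is natural to ask what the best such relaxation achieves. For linear programs, Sinha [22] showed that the size needed for gap $1+\varepsilon$ is $n^{\Theta(1/\varepsilon)}$ when $\varepsilon$ is fixed.

Less is known for semidefinite programs. A recent theorem of OpenAI [17] gives an exponential lower bound for exact formulations. Applied to $\Theta(1/\varepsilon)$ vertices, it also gives the bound $2^{\Omega(1/\varepsilon)}$ for approximate ones. This does not grow with $n$, and it leaves open whether size $f(\varepsilon)\,n^{O(1)}$ suffices.

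**Results.** We rule this out, and we determine the exponent of $n$ exactly. A *semidefinite relaxation of size $r$* is a set that contains the matching polytope of $K_n$ and is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. As usual for extended formulations, the relaxation depends only on $n$, and the input graph is encoded in the objective function. Let $r(n,\varepsilon)$ be the least size of a relaxation whose integrality gap, over all nonnegative edge weights, is at most $1+\varepsilon$.

**Theorem 1.1** *Fix $0<\varepsilon<1/4$, and let $k=\lceil 1/(4\varepsilon)\rceil$. Then, with implied constants depending only on $\varepsilon$,*
$$\Omega\big((n/\log n)^k\big)\;\le\; r(n,\varepsilon)\;\le\; O\big(n^k\log n\big).$$

The tradeoff between size and gap is therefore a staircase. For each integer $k\ge2$, size $O(n^k\log n)$ achieves gap $1+1/(4k)$, and no fixed improvement is possible until the size is nearly $n^{k+1}$. For example, gap $9/8$ costs about $n^2$, while any fixed smaller gap costs at least about $n^3$.

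The steps come from a threshold for each odd clique. Write $E(U)$ for the set of edges inside a vertex set $U$. When $|U|=2d+1$, the degree constraints give $x(E(U))\le d+1/2$, whereas matchings satisfy $x(E(U))\le d$. Almost all of this difference is removed at a single size exponent.

**Theorem 1.2** *Fix $d\ge2$ and $\delta>0$, and let $k=\lfloor d/2\rfloor+1$.*

(i) *A semidefinite relaxation that satisfies $x(E(U))\le d+1/2-\delta$ for all $U$ of size $2d+1$ has size $\Omega((n/\log n)^k)$.*

(ii) *There is a semidefinite relaxation of size $O(n^k\log n)$ that satisfies the nonnegativity and degree constraints, and satisfies $x(E(U))\le (|U|-1)/2+\delta$ for all odd $U$ of size at most $2d+1$.*

The method also applies when $\varepsilon$ depends on $n$. In that case we determine the exponent only up to a constant factor.

**Theorem 1.3** *There are absolute constants $c,C>0$ such that, whenever $C/n\le\varepsilon\le1/C$,*
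$$(\varepsilon n)^{c/\varepsilon}\le r(n,\varepsilon)\le(\varepsilon n)^{C/\varepsilon}.$$

Both bounds in Theorem 1.2 reflect the sparsity of a matching. Level $k$ of the sum-of-squares hierarchy has gap $1+1/(4k)$ and size $\Theta(n^{2k})$, because it works with $\binom n2$ variables. For the upper bound, we replace the edge variables by $O(n)$ variables that record a hash of each vertex's mate.

For the lower bound, we hide a small matching inside a large random one. We show that the effect of the hidden edges on any small semidefinite factorization is nearly a sum of squares of low degree. Each additional degree costs a factor of order $n/\log n$ in size.

**Related work.** Yannakakis [23] proved an exponential lower bound for symmetric linear formulations of matching, and Rothvoss [19] removed the symmetry assumption. Braun and Pokutta [5] extended Rothvoss's bound to approximations. Sinha [22] then obtained the bound $\binom{n}{\Omega(1/\varepsilon)}$, of which Theorem 1.3 is the semidefinite counterpart. Braun *et al.* [4] treated symmetric semidefinite programs. The theorem of [17] states that, for fixed $0<\rho<1$, the matrix $|M\cap\delta(U)|-1+\rho$ has positive semidefinite rank $2^{\Omega(n)}$. Its consequence for exact formulations of the matching polytope corresponds to the endpoint $\varepsilon=C/n$ of Theorem 1.3.

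The strategy of converting a small semidefinite program into a low-degree sum of squares is due to Lee, Raghavendra and Steurer [15]. Their pattern matrix theorem loses about a factor of two in the exponent. Exponential and nearly exponential lower bounds have since been obtained in [2, 14, 17]. Our conversion follows the same general strategy but is proved here from scratch. Theorem 1.1 requires that it lose nothing in the exponent, and that it work over an alphabet whose size is polynomial in $n$.

The facts we need about the sum-of-squares hierarchy itself are not new. The degree lower bounds are due to Grigoriev [12] and Potechin [18], and nonnegative interpolation was used for degree upper bounds by Fawzi, Saunderson and Parrilo [8]. We give short proofs of the forms we use. Hashing as a way to shrink extended formulations appears in Kaibel, Pashkovich and Theis [13], building on color-coding [1].

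## 2 Preliminaries

All matrices are real. We write $\|A\|_p$ for the Schatten $p$-norm, so $\|A\|_2$ is the Frobenius norm.

### 2.1 Semidefinite relaxations

Let $P$ be the convex hull of the incidence vectors of the matchings of $K_n$. A semidefinite relaxation of size $r$ is a set
$$Q=\{\Phi(Z): Z\in\mathcal A,\ Z\succeq0\}\supseteq P,$$
where $\mathcal A$ is an affine space of symmetric $r\times r$ matrices and $\Phi$ is an affine map. Several semidefinite constraints can be combined in a block-diagonal matrix, so their sizes add. A linear inequality has size one, and equations are free. The *integrality gap* of $Q$ is the supremum, over nonzero $w\ge0$, of $\sup_{x\in Q}w\cdot x/\max_{x\in P}w\cdot x$.

We use the standard passage from relaxations to factorizations [9, 11], with a rescaling of the kind introduced in [6].

**Lemma 2.1** *Suppose that a relaxation of size $r_0$ satisfies $x(E(U))\le\beta$ for all $U$ of size $m$, where $\beta>0$. Then there are positive semidefinite matrices $A_U,B_M$ of some order $r\le r_0+1$, indexed by these sets $U$ and the matchings $M$ of $K_n$, such that*
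$$\operatorname{tr}(A_UB_M)=\beta-|M\cap E(U)|,\qquad \operatorname{tr}A_U\le r,\qquad \operatorname{tr}B_M\le\beta .$$

**Proof:** See the Appendix. □

### 2.2 The integrality gap

By Edmonds' theorem [7], $P$ is described by the nonnegativity constraints, the degree constraints $\sum_{e\ni v}x_e\le1$, and the inequalities $x(E(U))\le(|U|-1)/2$ for odd $U$.

**Proposition 2.2** *A relaxation with gap at most $1+\varepsilon$ satisfies*
$$x(E(U))\le(1+\varepsilon)d\qquad\text{for all $U$ with }|U|=2d+1. \tag{1}$$
*Conversely, suppose that a relaxation satisfies the nonnegativity and degree constraints, and satisfies (1) for $1\le d<1/(2\varepsilon)$. Then its gap is at most $1+\varepsilon$.*

**Proof:** For the first statement, take $w$ to be the indicator of $E(U)$. For the second, the degree constraints give $x(E(U))\le d+1/2$, which implies (1) when $d\ge1/(2\varepsilon)$. Hence $x/(1+\varepsilon)\in P$ by Edmonds' theorem. □

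### 2.3 Sums of squares on matchings

Let $H$ be a graph with $m$ vertices. We identify a matching of $H$ with its incidence vector $y$, and write
$$y_I=\prod_{e\in I}y_e,\qquad |y|=\sum_e y_e,\qquad \sigma_v=1-\sum_{e\ni v}y_e .$$
The monomials $y_I$, for $I$ a matching, form a basis of the real functions on matchings. The *degree* of a function is its degree in this basis.

**Definition 1** *A* pseudo-perfect matching of level $h$ *on $H$ is a linear functional $\tilde{\mathbb E}$ on these functions such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[\sigma_v]=0$ for every $v$, and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le h$.*

Summing over the vertices gives the first identity below. If $h\ge1$, then $\sigma_v^2=\sigma_v$ and the Cauchy-Schwarz inequality give the second:
$$\tilde{\mathbb E}\big[|y|\big]=m/2,\qquad \tilde{\mathbb E}[\sigma_u\sigma_v]=0. \tag{2}$$

The next three lemmas are proved in the Appendix.

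**Lemma 2.3** (cf. [8]) *For every $k\ge1$ there is a univariate polynomial $g$ that is a sum of squares of polynomials of degree at most $k$, and satisfies $g(z)=z$ for $z=0,1,\dots,2k-1$.*

**Lemma 2.4** (cf. [18]) *The graph $K_{2d+1}$ has a pseudo-perfect matching of level $\lfloor d/2\rfloor$, for every $d\ge1$.*

**Lemma 2.5** (cf. [12]) *There is $c_0>0$ with the following property. For every sufficiently large $m\equiv1\pmod 6$, some graph $H$ with $m$ vertices and maximum degree $3$ has a pseudo-perfect matching of level at least $c_0m$ that satisfies $|\tilde{\mathbb E}[f]|\le3^{|E(H)|}\max_y|f(y)|$ for all $f$.*

Lemmas 2.3 and 2.4 show that level $k$ of the sum-of-squares hierarchy, in its theta body form [10], has gap exactly $1+1/(4k)$ for $n\ge4k+1$. Its moment matrix has order $\Theta(n^{2k})$.

## 3 A small semidefinite program

In this section we obtain the same guarantee in size $O(n^k\log n)$. Fix $k\ge2$ and $0<\eta<1$, and let $q=\lceil2/\eta\rceil$.

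Choose a list $\mathcal C$ of $O(\eta^{-2}\log n)$ colorings $c:[n]\to[q]$ such that any two distinct vertices receive the same color under at most an $\eta$ fraction of the list. Independent random colorings have this property with positive probability, by Hoeffding's inequality and a union bound.

Introduce Boolean indeterminates $w_{v,j}$ for $v\in[n]$ and $j\in[q]$. The intended meaning of $w_{v,j}=1$ is that $v$ has a mate of color $j$. For each $c\in\mathcal C$, the program contains a linear functional $\Lambda_c$ on the multilinear polynomials in $w$ of degree at most $2k$. Products are always reduced by $w_{v,j}^2=w_{v,j}$.

For a polynomial $f$ that may depend on $c$, write $\langle f\rangle$ for the average of $\Lambda_c[f]$ over $c\in\mathcal C$. Put $\phi_{uv}=w_{u,c(v)}$, and for an edge $e=\{u,v\}$ with $u<v$ put $\phi_e=\phi_{uv}$.

**Definition 2** *The set $Q_{k,\eta}$ consists of the vectors $x$ that satisfy the nonnegativity and degree constraints and for which there exist functionals $\Lambda_c$ such that:*

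1. *$\Lambda_c[1]=1$, and $\Lambda_c[f^2]\ge0$ whenever $\deg f\le k$;*
2. *$\Lambda_c[w_{v,j}w_{v,j'}]=0$ whenever $j\ne j'$;*
3. *$\langle(\phi_{uv}-\phi_{vu})^2\rangle\le2\eta$ for all $u\neq v$;*
4. *$x_e\le\langle\phi_e\rangle$ for every edge $e$.*

**Lemma 3.1** *The set $Q_{k,\eta}$ is a semidefinite relaxation of size $O_{k,\eta}(n^k\log n)$.*

**Proof:** For each $c$, condition 1 concerns a moment matrix of order $\sum_{i\le k}\binom{qn}{i}$. The other conditions are equations and $O(n^2)$ inequalities. This gives the size bound.

Given a matching $M$, let $\Lambda_c$ be evaluation at the intended values of $w$. Conditions 1 and 2 hold. If $\{u,v\}\in M$, then $\phi_{uv}=\phi_{vu}=1$ for every $c$. Otherwise, $\phi_{uv}=1$ requires $v$ to have the same color as the mate of $u$, which is a different vertex. In that case $\langle\phi_{uv}\rangle\le\eta$, and likewise $\langle\phi_{vu}\rangle\le\eta$. Conditions 3 and 4 follow for the incidence vector of $M$. □

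The next lemma shows that the $\phi_e$ behave almost like the edge variables of a matching. Write $\phi_I=\prod_{e\in I}\phi_e$.

**Lemma 3.2** *Under conditions 1–3, if $I$ is a set of at most $2k$ edges that is not a matching, then $|\langle\phi_I\rangle|\le2\eta^{1/4}$.*

**Proof:** If $\mu$ divides $\mu'$ and both are monomials of degree at most $k$, then each of $\mu'$, $\mu-\mu'$ and $1-\mu$ is its own square. Hence
$$0\le\Lambda_c[\mu']\le\Lambda_c[\mu]\le1. \tag{3}$$

Let $e=\{u,v\}$ and $e'=\{u,v'\}$ be distinct edges of $I$. By condition 2, $\Lambda_c[\phi_{uv}\phi_{uv'}]$ vanishes unless $c(v)=c(v')$. Thus $\langle\phi_{uv}\phi_{uv'}\rangle\le\eta$. By Cauchy-Schwarz and condition 3, reversing the orientation of one factor changes this average by at most $\sqrt{2\eta}$. Therefore
$$\langle\phi_e\phi_{e'}\rangle\le\eta+2\sqrt{2\eta}\le4\sqrt\eta.$$

Since $k\ge2$, we can partition $I$ into sets $I_1,I_2$ of size at most $k$ with $e,e'\in I_1$. By Cauchy-Schwarz and (3),
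$$\langle\phi_I\rangle^2\le\langle\phi_{I_1}\rangle\langle\phi_{I_2}\rangle\le\langle\phi_e\phi_{e'}\rangle\le4\sqrt\eta. \qquad\square$$

**Proposition 3.3** *There is a constant $C_k$ such that every $x\in Q_{k,\eta}$ satisfies $x(E(U))\le(|U|-1)/2+C_k\eta^{1/4}$ for all odd $U$ with $|U|\le4k-1$.*

**Proof:** Let $z(y)=(|U|-1)/2-\sum_{e\in E(U)}y_e$. On matchings, $z$ takes values in $\{0,\dots,2k-1\}$. With $g$ as in Lemma 2.3, expand
$$g(z(y))-z(y)=\sum_{|I|\le2k}a_Iy_I\qquad\text{for }y\in\{0,1\}^{E(U)}.$$
The left side vanishes on matchings, and every subset of a matching is a matching. By Möbius inversion, $a_I=0$ whenever $I$ is a matching. Also, $\sum_I|a_I|$ is bounded in terms of $k$.

Substitute $y_e=\phi_e$ and apply $\langle\cdot\rangle$. Condition 1 gives $\langle g(z(\phi))\rangle\ge0$. Lemma 3.2 then gives $\langle z(\phi)\rangle\ge-2\eta^{1/4}\sum_I|a_I|$. Finally, $z(x)\ge\langle z(\phi)\rangle$ by condition 4. □

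## 4 From small size to low degree

We now turn to arbitrary relaxations. We first study what happens to a matrix-valued function of a random array when one entry of each row is prescribed. We then use such arrays to generate matchings.

### 4.1 Hiding one symbol in each row

Let $\Sigma$ be a finite alphabet and let $L\le|\Sigma|$ be a positive integer. Set
$$t=\log_2(|\Sigma|+1),\qquad p=1+1/t,\qquad \lambda=L/(2t),$$
and assume that $\lambda\ge1$.

For $\omega\in\Sigma^s$, define a random array $X^\omega\in\Sigma^{s\times L}$ as follows. Start with a uniformly random array. Then, independently in each row $j$, overwrite a uniformly random position with $\omega_j$. If $\omega$ is itself uniform, then so is $X^\omega$.

**Proposition 4.1** *Suppose that $B$ assigns to each array in $\Sigma^{s\times L}$ a positive semidefinite matrix of order $r$ and trace at most $\beta$. Then there are matrix-valued functions $R_S(\omega)$, for $S\subseteq[s]$, such that $R_S$ depends only on $(\omega_j)_{j\in S}$, the sum $R=\sum_SR_S$ satisfies*
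$$\mathbb E\,B(X^\omega)=R(\omega)^TR(\omega)\qquad\text{for every }\omega,$$
*and, for uniform $\omega$,*
$$\sum_S\lambda^{|S|}\,\mathbb E_\omega\|R_S(\omega)\|_2^2\le4^sr^{1/t}\beta .$$

We will remove the rows one at a time, enlarging the matrix at each step while controlling its Schatten $p$-norm. Taking $p$ close to $1$ makes the enlargement harmless, at the cost of the factor $t$ in $\lambda$. We need two lemmas.

**Lemma 4.2** *For positive semidefinite $A,B$ and $1<p\le2$,*
$$(p-1)\,\|A^{1/2}-B^{1/2}\|_{2p}^{2p}\le\operatorname{tr}\big(A^p-B^p-pB^{p-1}(A-B)\big).$$

**Proof:** Ando's inequality [3] states that $\|C^\theta-D^\theta\|\le\|\,|C-D|^\theta\|$ for positive semidefinite $C,D$, any $0<\theta\le1$, and any unitarily invariant norm. Taking $C=A^{p/2}$, $D=B^{p/2}$ and $\theta=1/p$ gives
$$\|A^{1/2}-B^{1/2}\|_{2p}^{2p}\le\|A^{p/2}-B^{p/2}\|_2^2 .$$

For scalars $a,b\ge0$ we have
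$$(p-1)(a^{p/2}-b^{p/2})^2\le a^p-b^p-pb^{p-1}(a-b).$$
Indeed, this rearranges to $pab^{p-1}\le(2-p)a^p+2(p-1)(ab)^{p/2}$, a weighted arithmetic-geometric mean inequality. Apply it to each eigenvalue $a$ of $A$ and each eigenvalue $b$ of $B$, multiply by the squared inner product of the corresponding unit eigenvectors, and sum. The left side becomes $(p-1)\|A^{p/2}-B^{p/2}\|_2^2$, and the right side becomes the stated trace. □

Index the coordinates of $\mathbb R^{|\Sigma|+1}$ by $\Sigma$ and an extra symbol $0$. For $a\in\Sigma$, let
$$v_a=e_0+(|\Sigma|/\lambda)^{1/2}e_a .$$

**Lemma 4.3** *Suppose that $G$ assigns to each row in $\Sigma^L$ a positive semidefinite matrix of order $D$. Let $\Psi=(\mathbb E\|G(X)\|_p^p)^{1/p}$, where $X$ is a uniform row. Then there is a positive semidefinite matrix $G'$ of order $(|\Sigma|+1)D$ such that $\|G'\|_p\le2\Psi$ and*
$$(v_a\otimes I_D)^TG'(v_a\otimes I_D)=\mathbb E\,G(X^a)\qquad\text{for every }a\in\Sigma.$$

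**Proof:** Consider the martingale $G_\ell=\mathbb E[G(X)\mid X_1,\dots,X_\ell]$. Choose $\ell\in[L]$ uniformly, together with a uniform prefix $X_{<\ell}$. For each $a\in\Sigma$, set
$$\Delta_a=G_\ell(X_{<\ell},a)^{1/2}-G_{\ell-1}(X_{<\ell})^{1/2}.$$
Form the block row
$$W=\Big[\;G_{\ell-1}(X_{<\ell})^{1/2}\quad\big((\lambda/|\Sigma|)^{1/2}\Delta_a\big)_{a\in\Sigma}\;\Big],$$
and let $G'=\mathbb E[W^TW]$. We have $W(v_a\otimes I_D)=G_\ell(X_{<\ell},a)^{1/2}$. Moreover, the average of $G_\ell(X_{<\ell},a)$ over $\ell$ and the prefix is $\mathbb E\,G(X^a)$. This proves the identity.

To bound the norm, let $a$ also be uniform, and apply Lemma 4.2 to $G_\ell$ and $G_{\ell-1}$. The linear term has expectation zero by the martingale property. The remaining terms telescope:
$$\mathbb E\|\Delta_a\|_{2p}^{2p}\le\frac tL\sum_{\ell=1}^L\big(\mathbb E\operatorname{tr}G_\ell^p-\mathbb E\operatorname{tr}G_{\ell-1}^p\big)\le\frac tL\,\Psi^p .$$

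The matrices $W^TW$ and $WW^T=G_{\ell-1}+\lambda\,\mathbb E_a\Delta_a^2$ have the same nonzero eigenvalues. By the triangle inequality and Jensen's inequality,
$$\|G'\|_p\le\mathbb E\|G_{\ell-1}\|_p+\lambda\,\mathbb E\|\Delta_a\|_{2p}^2\le\Psi+\lambda(t/L)^{1/p}\Psi .$$
Since $L\le2^t$ and $t\ge1$, we have $(t/L)^{1/p}=(t/L)(L/t)^{1/(t+1)}\le2t/L=1/\lambda$. Hence $\|G'\|_p\le2\Psi$. □

**Proof of Proposition 4.1:** Apply Lemma 4.3 to the first row, separately for each value of the other rows. This produces a positive semidefinite function of rows $2,\dots,s$. The quantity $(\mathbb E\|\cdot\|_p^p)^{1/p}$, initially at most $\beta$, at most doubles.

Repeat with each remaining row. At the end we have a single matrix $\Gamma\succeq0$ of order $r(|\Sigma|+1)^s$, with $\|\Gamma\|_p\le2^s\beta$. The identities in Lemma 4.3 are linear, so they compose to give
$$\mathbb E\,B(X^\omega)=J_\omega^T\Gamma J_\omega,\qquad J_\omega=v_{\omega_s}\otimes\cdots\otimes v_{\omega_1}\otimes I_r .$$

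Let $R(\omega)=\Gamma^{1/2}J_\omega$. Expand the tensor product, and let $R_S(\omega)$ be the term that uses $e_{\omega_j}$ for $j\in S$ and $e_0$ for $j\notin S$. This term is $(|\Sigma|/\lambda)^{|S|/2}$ times one block of $r$ columns of $\Gamma^{1/2}$. As $S$ and $(\omega_j)_{j\in S}$ vary, each block occurs exactly once. Hence, using Hölder's inequality,
$$\sum_S\lambda^{|S|}\,\mathbb E_\omega\|R_S(\omega)\|_2^2=\operatorname{tr}\Gamma\le\big(r(|\Sigma|+1)^s\big)^{1/(t+1)}\|\Gamma\|_p\le4^sr^{1/t}\beta. \qquad\square$$

### 4.2 Hiding a small matching in a large one

Let $H$ be a graph on $[m]$ with $s$ edges, and let $N=\lfloor n/m\rfloor$. Label $mN$ vertices of $K_n$ by pairs $(i,a)\in[m]\times[N]$. We call the vertices with first coordinate $i$ *class $i$*.

Take $\Sigma=[N]^2$, and index the rows of an array by the edges of $H$. An entry $(a,b)$ in row $ij$, where $i<j$, *names* the edge $\{(i,a),(j,b)\}$ of $K_n$. An entry is *isolated* if its edge shares no vertex with the edge named by any other entry of the array. The isolated entries of $X$ name a matching $M(X)$.

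Choose $u\in[N]^m$ and $\omega^0\in\Sigma^s$ independently and uniformly, and let $U=\{(i,u_i):i\in[m]\}$. For a matching $y$ of $H$, define
$$\omega(y)_{ij}=\begin{cases}(u_i,u_j)&\text{if }y_{ij}=1,\\ \omega^0_{ij}&\text{if }y_{ij}=0.\end{cases}$$
The array $X^{\omega(y)}$ thus contains a copy of $y$ on the vertex set $U$. Since $y$ is a matching, no coordinate of $u$ is used twice. Therefore *for each fixed $y$, both $\omega(y)$ and $X^{\omega(y)}$ are uniformly distributed.*

**Proposition 4.4** *Suppose that a relaxation of size $r_0$ satisfies $x(E(U))\le\beta$ for all vertex sets $U$ of size $m$, where $\beta>0$. Let $\chi$ be any $\{0,1\}$-valued function on arrays, and define*
$$F(y)=\mathbb E\Big[\chi(X^{\omega(y)})\,\big(\beta-|M(X^{\omega(y)})\cap E(U)|\big)\Big].$$
*For every $k\ge1$ there is a sum $F_0$ of squares of polynomials of degree less than $k$ such that, on every matching $y$ of $H$,*
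$$|F(y)-F_0(y)|\le\beta\,(2\sqrt\xi+\xi),\qquad\text{where }\ \xi=8^s(r_0+1)^{1+1/t}\lambda^{-k}.$$

**Proof:** Take the factorization of Lemma 2.1, and apply Proposition 4.1 to $B(X)=\chi(X)B_{M(X)}$. Then
$$F(y)=\mathbb E_{u,\omega^0}\big\|R(\omega(y))A_U^{1/2}\big\|_2^2 .$$
Split $R=R_{<}+R_{\ge}$ according to whether $|S|<k$ or $|S|\ge k$. Define $F_0$ by the same formula, with $R_<$ in place of $R$.

For fixed $u$ and $\omega^0$, the matrix $R_S(\omega(y))$ depends only on the bits $y_e$ with $e\in S$. Its entries therefore have degree at most $|S|$ in $y$. Thus $F_0$ has the required form.

Now fix $y$. We have $A_U\preceq rI$, and $\omega(y)$ is uniform. Hence
$$\mathbb E\big\|R_{\ge}(\omega(y))A_U^{1/2}\big\|_2^2\le r\,2^s\sum_{|S|\ge k}\mathbb E_\omega\|R_S(\omega)\|_2^2\le\beta\xi .$$
The triangle inequality gives $|\sqrt{F(y)}-\sqrt{F_0(y)}|\le\sqrt{\beta\xi}$. The claim follows because $F(y)\le\beta$. □

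## 5 The size of the best relaxation

We apply Proposition 4.4 in two ways. When $\varepsilon$ varies, we use a sparse graph $H$ and discard every array that has a non-isolated entry. When $\varepsilon$ is fixed, we use a clique and rows of linear length, which gives the exact exponent.

**Proof of Theorem 1.3:** For the upper bound, use the linear program with the nonnegativity and degree constraints and the odd-set inequalities for $|U|\le1/\varepsilon+1$. Its gap is at most $1+\varepsilon$ by Proposition 2.2, and its size is $O((e\varepsilon n)^{1/\varepsilon+1})$.

For the lower bound, consider a relaxation of size $r_0$ and gap at most $1+\varepsilon$. Choose $m\equiv1\pmod6$ with $1/(4\varepsilon)\le m\le1/(2\varepsilon)$. Then $N\ge\varepsilon n$, so by the choice of $C$ both $m$ and $N$ exceed any given absolute constant. By (1), we may take $\beta=m/2-1/4$.

Let $H$ and $\tilde{\mathbb E}$ be as in Lemma 2.5, and let $k-1\ge c_0m$ be the level of $\tilde{\mathbb E}$. Note that $s\le3m/2$. Put $L=\lfloor\sqrt N/3\rfloor$, so that $\lambda\ge N^{1/3}$ for large $N$.

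Let $\chi$ be the indicator that all entries are isolated, and let $\pi$ be the probability of this event for a uniform array. Each class receives at most $3L$ independent uniform endpoints, which are distinct with probability at least $1-\binom{3L}2/N\ge1/2$. Different classes are independent, so $\pi\ge2^{-m}$.

We can compute $F$ exactly. For $ij\in E(H)$, consider the event that $\chi=1$ and row $ij$ contains $(u_i,u_j)$.

- If $y_{ij}=1$, the row always contains this symbol, so the event has probability $\pi$.
- If another edge of $y$ covers $i$ or $j$, the event has probability zero, since two entries would share a vertex.
- If $y$ covers neither $i$ nor $j$, then $(u_i,u_j)$ is independent of the array. When $\chi=1$ the row has $L$ distinct symbols, so the event has probability $\pi L/N^2$.

Consequently
$$F(y)=\pi\Big(\beta-|y|-\frac L{N^2}\sum_{ij\in E(H)}\sigma_i\sigma_j\Big),$$
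and (2) gives $\tilde{\mathbb E}[F]=-\pi/4$. On the other hand, $\tilde{\mathbb E}[F_0]\ge0$. Therefore
$$2^{-m}/4\le\tilde{\mathbb E}[F_0-F]\le3^s\beta\,(2\sqrt\xi+\xi).$$
This forces $\xi\ge2^{-O(m)}$, and so
$$(r_0+1)^2\ge2^{-O(m)}\lambda^k\ge2^{-O(m)}N^{c_0m/3}.$$
Once $N$ exceeds a suitable absolute constant, we obtain $r_0\ge N^{\Omega(m)}\ge(\varepsilon n)^{\Omega(1/\varepsilon)}$. □

**Proof of Theorem 1.2:** We have $k\ge2$ and $2d+1\le4k-1$. Part (ii) follows from Lemma 3.1 and Proposition 3.3, on choosing $\eta$ with $C_k\eta^{1/4}\le\delta$.

For part (i), let $r_0$ be the size of the relaxation. Put $m=2d+1$, $H=K_m$ and $\beta=m/2-\delta$. Necessarily $\beta\ge d$, since the relaxation contains $P$. Lemma 2.4 provides a pseudo-perfect matching $\tilde{\mathbb E}$ of level $k-1$, and by (2),
$$\tilde{\mathbb E}\big[\beta-|y|\big]=-\delta .$$
This functional acts on a finite-dimensional space that does not depend on $n$. Hence there is $\gamma=\gamma(d,\delta)>0$ such that every sum of squares of polynomials of degree less than $k$ differs from $\beta-|y|$ by at least $2\gamma$ on some matching.

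Take $\chi=1$ and $L=\lfloor\gamma N/m^3\rfloor$. For large $n$ we have $L\le|\Sigma|$, $t=\Theta(\log n)$ and $\lambda=\Theta(n/\log n)$.

Fix $y$. Apart from the entries inserted for the edges of $y$, all entries of $X^{\omega(y)}$ are uniform and independent of $u$. At most $mL$ of them have an endpoint in any given class. So the probability that any of them touches $U$ is at most $m^2L/N$. If none does, then $M(X^{\omega(y)})\cap E(U)$ is exactly the inserted copy of $y$. It follows that
$$\big|F(y)-(\beta-|y|)\big|\le m^3L/N\le\gamma .$$

Thus $F_0$ differs from $F$ by at least $\gamma$ on some matching. By Proposition 4.4, $\xi$ is bounded below by a positive constant depending only on $d$ and $\delta$. Hence
$$(r_0+1)^{1+1/t}=\Omega\big((n/\log n)^k\big).$$
If $r_0\ge n^k$ there is nothing to prove. Otherwise $(r_0+1)^{1/t}=O(1)$, and part (i) follows. □

**Proof of Theorem 1.1:** By the definition of $k$, we have $k\ge2$ and
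$$2k-2<1/(2\varepsilon)\le2k .$$
For the upper bound, apply Theorem 1.2(ii) with $d=2k-1$ and $\delta=\varepsilon$. The resulting relaxation has size $O(n^k\log n)$, and its gap is at most $1+\varepsilon$ by Proposition 2.2.

For the lower bound, let $d=2k-2$ and $\delta=1/2-\varepsilon d>0$. By (1), every relaxation with gap at most $1+\varepsilon$ satisfies the hypothesis of Theorem 1.2(i). Since $\lfloor d/2\rfloor+1=k$, its size is $\Omega((n/\log n)^k)$. □

## Appendix

### Proofs of the preliminary lemmas

**Proof of Lemma 2.1:** The range of a feasible matrix of maximum rank contains the range of every feasible matrix. By restricting to this range, we may assume that some feasible matrix is positive definite. Semidefinite duality then gives $A'_U\succeq0$ and $a_U\ge0$ such that
$$\beta-\Phi(Z)(E(U))=\operatorname{tr}(A'_UZ)+a_U$$
for all feasible $Z$. For each matching $M$, choose a feasible $Z_M$ that maps to its incidence vector. The matrices $A_U=A'_U\oplus(a_U)$ and $B_M=Z_M\oplus(1)$ give the required products.

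Compress all these matrices to the range of $\sum_UA_U$, and let $r$ be its dimension. Choose $A^*$ of maximum determinant in the convex hull of the $A_U$. It is positive definite. After conjugating the $A_U$ by $(A^*)^{-1/2}$ and the $B_M$ by $(A^*)^{1/2}$, we may assume that $A^*=I$.

The derivative of $\log\det$ at $I$ in the direction $A_U-I$ is nonpositive, so $\operatorname{tr}A_U\le r$. Also, $\operatorname{tr}B_M=\operatorname{tr}(A^*B_M)$ is a convex combination of numbers that are at most $\beta$. □

**Proof of Lemma 2.3:** Let $D=2k-1$, let $\psi(z)=\prod_{i=1}^{D}(1-z/i)$, and put $g(z)=z(1-\psi(z))$. This polynomial has degree $2k$ and takes the required values.

For $z\le0$ we have $\psi(z)\ge1$. For $z\ge D$ we have $\psi(z)\le0$, because $D$ is odd. For $z\in[j,j+1]$ with $0\le j<D$, we have $|\psi(z)|\le j!\,(D-j)!/D!\le1$. Thus $g$ is nonnegative on the real line, and so it is a sum of squares of polynomials of degree at most $k$. □

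**Proof of Lemma 2.4:** We use the moments of the Sherali-Adams solution in [16]. Let $z_0=1$ and $z_{j+1}=z_j/(2d-2j)$ for $j<d$, and set $\tilde{\mathbb E}[y_I]=z_{|I|}$ for every matching $I$. Write $V(I)$ for the set of vertices covered by $I$.

If $u\in V(I)$, then $\sigma_uy_I=0$. Otherwise
$$\sigma_uy_I=y_I-\sum_{v\notin V(I)\cup\{u\}}y_{I+uv}, \tag{4}$$
and the sum has $2d-2|I|$ terms. Hence $\tilde{\mathbb E}[\sigma_uf]=0$ whenever $\deg f\le d-1$.

Call $f=\sum_{|I|=j}f(I)y_I$ *harmonic* if $\sum_vf(I+uv)=0$ for every matching $I$ of size $j-1$ and every $u\notin V(I)$. Here and below, a coefficient is zero if the edges listed in its argument are not vertex-disjoint. Constants are harmonic.

In degree $j$, the harmonic coefficient vectors form the orthogonal complement of the sums appearing in (4). By induction on the degree, any function of degree at most $h=\lfloor d/2\rfloor$ can therefore be written as
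$$f_0+\dots+f_h+\sum_u\sigma_ug_u,$$
with $f_j$ harmonic of degree $j$ and $\deg g_u\le h-1$. Since $2h-1\le d-1$, the last sum does not affect the value of $\tilde{\mathbb E}$ on the square. It remains to evaluate products of harmonic functions.

Let $f$ be harmonic of degree $j$. Regard its coefficients as a function of the $2j$ ordered endpoints of the edges. The sum over any one endpoint, with the others fixed, is zero. Thus, for any vertex set $T$, summing one endpoint over the complement of $T$ gives the negative of summing it over $T$. Fix a matching $C$, and apply this to each of the remaining $2(j-|C|)$ endpoints. The signs cancel, and we get
$$\sum_{J:\,V(J)\cap T=\emptyset}f(C+J)=\sum_{J:\,V(J)\subseteq T}f(C+J), \tag{5}$$
where $J$ ranges over matchings of size $j-|C|$.

Now let $f'$ be harmonic of degree $j'\le j\le h$. Group the pairs of matchings in the product $f'f$ by their set $C$ of common edges, and use (5) with $T=V(I)$:
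$$\tilde{\mathbb E}[f'f]=\sum_Cz_{j+j'-|C|}\sum_{|I|=j'-|C|}f'(C+I)\sum_{\substack{|J|=j-|C|\\V(J)\subseteq V(I)}}f(C+J).$$
If $j'<j$, the innermost sum is empty. If $f'=f$, the expression equals
$$\sum_Cz_{2j-|C|}\sum_{|T|=2(j-|C|)}\Big(\sum_{I:\,V(I)=T}f(C+I)\Big)^2\ge0 .$$
Hence $\tilde{\mathbb E}[(f_0+\dots+f_h)^2]\ge0$. □

**Proof of Lemma 2.5:** Write $m=3\nu+1$ with $\nu$ even. There is an absolute constant $\alpha>0$ such that, for all large even $\nu$, some cubic graph $G$ on $\nu$ vertices has at least $\alpha|W|$ edges leaving every set $W$ of at most $\nu/2$ vertices [20]. Write $\partial W$ for this set of edges.

We first recall the functional of Grigoriev [12], in the form given by Schoenebeck [21]. Give each edge of $G$ a variable $\zeta_e\in\{\pm1\}$, and write $\zeta_T=\prod_{e\in T}\zeta_e$. Fix a vertex $v_0$. Let $b_{v_0}=1$, and let $b_v=-1$ for the other vertices. The *constraint at $v$* is $\zeta_{\partial\{v\}}=b_v$.

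Let $D=\lfloor\alpha\nu/8\rfloor$. For $|T|\le D$, define $\Lambda[\zeta_T]=\prod_{v\in W}b_v$ if $T=\partial W$ with $|W|<\nu/2$, and $\Lambda[\zeta_T]=0$ if $T$ is not a cut. By expansion, the smaller side of such a cut has at most $\nu/8$ vertices. It follows that
$$\Lambda[\zeta_T\zeta_{T'}]=\Lambda[\zeta_T]\,\Lambda[\zeta_{T'}] \tag{6}$$
whenever $T$ is a cut and each of $T,T',T\triangle T'$ has size at most $D$.

Call two sets of size at most $D/2$ equivalent if their symmetric difference is a cut. The matrix $(\Lambda[\zeta_T\zeta_{T'}])$ on these sets is block-diagonal with respect to this relation. In the block containing $T_0$, its entries are $\Lambda[\zeta_{T\triangle T_0}]\Lambda[\zeta_{T'\triangle T_0}]$ by (6). So $\Lambda$ is nonnegative on squares of polynomials of degree at most $D/2$.

Next, suppose that $g$ depends only on the three variables at $v$ and vanishes when the constraint at $v$ holds. Then $g=g\,(1-b_v\zeta_{\partial\{v\}})/2$, and (6) gives
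$$\Lambda[gf]=0\qquad\text{whenever }\deg f\le D-3. \tag{7}$$

To construct $H$, replace each vertex of $G$ by a triangle, attaching one of its three edges to each corner. Then subdivide one edge $e_0$ of $G$ incident with $v_0$. The result has $m$ vertices and maximum degree $3$.

Assign to each edge of $H$ a $\{0,1\}$-valued polynomial in $\zeta$, as follows. An edge $e\ne e_0$ of $G$ receives $(1-\zeta_e)/2$. The half of $e_0$ next to $v_0$ receives $(1+\zeta_{e_0})/2$, and the other half receives $(1-\zeta_{e_0})/2$. A triangle edge receives the product of the complements of the values on the two non-triangle edges that it touches.

The constraint at $v$ says that an odd number of the edges leaving its triangle have value $1$. When it holds, each corner of that triangle meets exactly one edge of value $1$. The subdividing vertex always meets exactly one such edge.

Let $h=\lfloor(D-3)/4\rfloor$, which is $\Omega(m)$. For a matching $I$ with $|I|\le2h$, define $\tilde{\mathbb E}[y_I]$ by substituting these polynomials and applying $\Lambda$. For larger matchings, put $\tilde{\mathbb E}[y_I]=0$. By (7), we have $\tilde{\mathbb E}[\sigma_u]=0$ for all $u$. Also by (7), $\Lambda$ vanishes on the substituted monomial of any non-matching with at most $2h$ edges. So for $\deg f\le h$, the value $\tilde{\mathbb E}[f^2]$ equals $\Lambda$ applied to the square of a polynomial of degree at most $2h\le D/2$, and is nonnegative.

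Finally, each substituted monomial is a product of factors $(1\pm\zeta_e)/2$, so $|\tilde{\mathbb E}[y_I]|\le1$. By Möbius inversion, the coefficient of $y_I$ in a function $f$ has absolute value at most $2^{|I|}\max_y|f(y)|$. Summing over $I$ gives $|\tilde{\mathbb E}[f]|\le3^{|E(H)|}\max_y|f(y)|$. □
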